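\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[colorlinks=true,citecolor=red,linkcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Pn}{\mathbb{P}_n}
\newcommand{\Qn}{\mathbb{Q}_n}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\calY}{\mathcal{Y}}
\newcommand{\calZ}{\mathcal{Z}}
\newcommand{\cc}{\mathrm{c}}
\newcommand{\diff}{\,\mathrm{d}}
\newcommand{\var}{\mathsf{Var}}
\newcommand{\osc}{\operatorname{osc}}

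\title{An Elementary Proof of the Convergence Rate and Central Limit Theorem\\
for Conditional Optimal Transport with Smooth Densities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sharp covariate-assisted bounds on a partially identified causal parameter are values of a conditional optimal transport (COT) problem. Lin, Gao, Blanchet and Glynn proposed a wavelet plug-in estimator of such values, with a convergence rate for Lipschitz costs and a central limit theorem for the quadratic cost. We give short proofs of both results, in which the Wasserstein error of the density estimator is never needed. The rate follows by repairing a coupling after its marginals have been changed. The central limit theorem follows from a deterministic second-order bound, obtained by integrating the Kantorovich duality gap along coordinate lines. The proofs also need fewer assumptions. The rate holds for all bounded measurable costs and for densities that may vanish, and the second-order bound requires no smoothness of the Brenier potential.
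\end{abstract}

\textbf{Keywords:} Partial identification; conditional optimal transport; Kantorovich duality; wavelet density estimation; central limit theorem.

\section{Introduction}\label{sec:intro}

We revisit the estimation of sharp bounds on $\EE[h(Y(0),Y(1))]$, where $Y(0)$ and $Y(1)$ are potential outcomes and a covariate $Z$ is observed. These bounds are values of conditional optimal transport (COT) problems \cite{ji,lin25}. Lin, Gao, Blanchet and Glynn \cite{lin26} estimate them by plugging in wavelet density estimators whose covariate marginals have been aligned. Let $s$ be the smoothness of the densities and $d$ the total dimension of outcome and covariate. Their main result \cite[Theorem 3.1]{lin26} is the rate $n^{-s/(2s+d)}$ for Lipschitz $h$. Their second theorem \cite[Theorem 3.2]{lin26} gives asymptotic normality for quadratic $h$ when $2s>d$.

The proofs in \cite{lin26}, which are the only ones we know of, first bound the error of the COT value by Wasserstein distances between the true and estimated conditional laws. For general costs this step needs the conditional laws to be Lipschitz in $z$. For the quadratic cost it needs the stability theorem of Manole, Balakrishnan, Niles-Weed and Wasserman \cite{manole} for smooth, strongly convex potentials. The Wasserstein distances are next bounded by negative Besov norms, using a theorem of Niles-Weed and Berthet \cite{nwb}. These are in turn bounded by $L^2$ norms, on an event where the density estimators are uniformly accurate.

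Only the $L^2$ error survives this chain, and we compare the COT value with that error directly. Table~\ref{tab:compare} sets the two routes side by side. The contributions are as follows.

\begin{enumerate}
\item We derive the rate from a total variation bound with a one-paragraph proof (Theorem~\ref{thm:rate}). Neither continuity of $h$ nor a lower bound on the densities is used.
\item We derive the central limit theorem from a second-order bound that holds for arbitrary square-integrable density estimates (Theorem~\ref{thm:clt}). Its proof uses Kantorovich--Brenier duality, a one-dimensional integration and the Efron--Stein inequality. The limit theorem then reduces to the classical one for i.i.d.\ sums. Remark~\ref{rem:norm} corrects the normalization of the variance printed in \cite{lin26}.
\item When the densities have more than $d$ derivatives, the same proof gives asymptotic normality, at a suitable resolution level, with no hypothesis on the Brenier potential (Corollary~\ref{cor:free}).
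\end{enumerate}

Several ideas come from earlier work. The total variation bound is a version of the maximal coupling argument. That total variation is compatible with conditioning was shown for adapted transport by Eckstein and Pammer \cite{ep}, and Acciaio, Hou and Pammer \cite{ahp} used this to obtain rates under smooth densities. Bounds on the variance of a difference of potentials, of the kind in Lemma~\ref{lem:gap}, are due to Delalande and M\'erigot \cite{dm}, who use the Brascamp--Lieb inequality; see also \cite[Theorem 1.2]{cdk}. The duality gap is also the main tool in the recent stability results \cite{cpp,ww}. What we add here is a direct proof on the cube and its application to COT. The estimator and the form of its influence functions are those of \cite{lin26}. The inverse function argument in Lemma~\ref{lem:conj} also follows that paper, and the bias computation for linear functionals is the usual one, as in \cite{manole}. Limit theorems without covariates can be found in \cite{manole,kono}.

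\paragraph{Organization.}
Section~\ref{sec:prelim} fixes the model and the assumptions. Section~\ref{sec:main} states the results, and Section~\ref{sec:disc} discusses their limits. Appendices~\ref{app:ot} and~\ref{app:wav} list the textbook facts that we use, and Appendix~\ref{app:proofs} contains all proofs. No result of \cite{lin26} is assumed.

\paragraph{Notation.}
Let $\calY=[0,1]^{d_Y}$, $\calZ=[0,1]^{d_Z}$, $\calX=\calY\times\calZ$ and $d=d_Y+d_Z$, where $d_Y,d_Z\ge1$. We identify a law with its density. For a density $f$ on $\calX$, write $f_Z(z)=\int f(y,z)\diff y$ and $f^z=f(\cdot,z)/f_Z(z)$. Where $f_Z(z)=0$, we let $f^z$ be any fixed density on $\calY$. The Euclidean norm is $|\cdot|$. The norms $\|\cdot\|_1$ and $\|\cdot\|_2$, and integrals with no measure shown, refer to Lebesgue measure on the relevant cube. We write $\osc(h)=\sup h-\inf h$ and $t_\pm=\max(\pm t,0)$. The H\"older space $\calC^s$ consists of the functions on $\calX$ with continuous derivatives up to order $\lfloor s\rfloor$, those of top order being $(s-\lfloor s\rfloor)$-H\"older. Constants $C$ may change from line to line and do not depend on $n$. Finally,
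\[
\delta_n:=n^{-s/(2s+d)}\ \ge\ n^{-1/2}.
\]

\section{Preliminary}\label{sec:prelim}

\subsection{Potential Outcomes and Conditional Optimal Transport}

Let $P$ and $Q$ be the laws of $(Y(0),Z)$ and $(Y(1),Z)$. They have densities $p$ and $q$ on $\calX$, with $p_Z=q_Z$. A balanced, completely randomized experiment on $2n$ i.i.d.\ units gives two independent i.i.d.\ samples of size $n$, one from $P$ and one from $Q$. We write $\Pn w$ and $\Qn w$ for the averages of a function $w$ over these samples.

\begin{definition}[Conditional optimal transport]
Let $\Pi_\cc(p,q)$ be the set of laws of $(y_0,y_1,z)\in\calY^2\times\calZ$ under which $(y_0,z)\sim p$ and $(y_1,z)\sim q$. For a bounded measurable $h:\calY^2\to\RR$, set
\[
CW_h(p,q):=\inf_{\pi\in\Pi_\cc(p,q)}\int h(y_0,y_1)\diff\pi .
\]
For $h(y_0,y_1)=|y_0-y_1|^2$ we write $CW_2^2(p,q)$.
\end{definition}

The sharp lower bound on $\EE[h(Y(0),Y(1))]$ is $V_\cc:=CW_h(p,q)$. The sharp upper bound is $-CW_{-h}(p,q)$.

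\subsection{Wavelet Density Estimator}

Fix $s>0$ and let $J_n=\lfloor\log_2(n)/(2s+d)\rfloor$. Let $B_n$ be the orthonormal family of boundary-corrected scaling functions and wavelets on $\calX$ up to level $J_n$ (Appendix~\ref{app:wav}). As in \cite{lin26}, $n$ is large enough that $J_n$ is at least the coarsest level.

\begin{definition}[Wavelet density estimator]\label{def:wav}
Set
\[
\tilde p_n:=\sum_{\xi\in B_n}(\Pn\xi)\,\xi,\qquad
\hat p_n:=\frac{(\tilde p_n)_+}{\int(\tilde p_n)_+}.
\]
Define $\tilde q_n$ and $\hat q_n$ in the same way from $\Qn$.
\end{definition}

\subsection{Assumption}

\begin{assumption}[Bounded density]\label{a:bound}
There is $\gamma\ge1$ such that $\gamma^{-1}\le p,q\le\gamma$ on $\calX$.
\end{assumption}

\begin{assumption}[Smoothness]\label{a:smooth}
$p,q\in\calC^s$.
\end{assumption}

Assumption~\ref{a:bound} is the same as in \cite{lin26}, but we need it only for the quadratic objective. Assumption~\ref{a:smooth} is weaker than its counterparts there, which are $p,q\in\calC^{s+\epsilon}$ for the rate and $p,q\in\calC^{s+1}$ for the limit theorem.

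\section{Main Result}\label{sec:main}

\subsection{Wavelet-based COT Estimator}

Two estimated densities rarely have the same covariate marginal, so they are aligned before the COT value is computed.

\begin{definition}[Alignment and estimator {\cite[Definition 3.1]{lin26}}]
For densities $\hat p,\hat q$ on $\calX$, put
\[
\hat r:=\tfrac12(\hat p_Z+\hat q_Z),\qquad
\hat p^\dagger(y,z):=\hat p^z(y)\,\hat r(z),\qquad
\hat q^\dagger(y,z):=\hat q^z(y)\,\hat r(z).
\]
The estimator of $V_\cc$ is $\widehat V_{\cc,n}:=CW_h(\hat p_n^\dagger,\hat q_n^\dagger)$.
\end{definition}

\begin{table}[t]
\centering\small
\caption{Ingredients of the two proofs.}\label{tab:compare}
\begin{tabular}{p{0.19\textwidth}p{0.40\textwidth}p{0.31\textwidth}}
\toprule
\textbf{Step} & \textbf{Lin et al.\ \cite{lin26}} & \textbf{This paper}\\
\midrule
General cost & $W_1$ stability for Lipschitz kernels & Repair of a coupling\\
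Quadratic cost & Stability for strongly convex potentials \cite{manole} & Duality gap along lines\\
Passage to $L^2$ & Wasserstein--Besov inequality \cite{nwb} and a Besov embedding & Not needed\\
Truncation, division & Sup-norm concentration \cite{manole} & Deterministic inequalities\\
Gaussian limit & Limit theorem for wavelet estimators \cite{manole} & Classical i.i.d.\ limit theorem\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Convergence Rate with General Objective}

The aligned COT value is controlled by the $L^1$ errors of the joint densities.

\begin{proposition}[Stability]\label{prop:tv}
For every bounded measurable $h$ and all densities $\hat p,\hat q$ on $\calX$,
\[
\bigl|CW_h(\hat p^\dagger,\hat q^\dagger)-CW_h(p,q)\bigr|
\le\osc(h)\,\bigl(\|\hat p-p\|_1+\|\hat q-q\|_1\bigr).
\]
\end{proposition}

The next proposition contains everything we need about the density estimator. It involves no optimal transport.

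\begin{proposition}[Estimation bounds]\label{prop:est}
Under Assumption~\ref{a:smooth}, the following hold for $\hat p_n$, and likewise for $\hat q_n$.
\begin{enumerate}[label=(\roman*)]
\item $\EE\|\hat p_n-p\|_2^2\le C\delta_n^2$.
\item If Assumption~\ref{a:bound} also holds, then $\EE\bigl|\int w\,\hat p_n-\Pn w\bigr|\le C\|w\|_{\calC^s}\,\delta_n^2$ for every $w\in\calC^s$.
\end{enumerate}
\end{proposition}

Proposition~\ref{prop:tv} and part (i) give the main theorem.

\begin{theorem}[Convergence rate]\label{thm:rate}
Under Assumption~\ref{a:smooth}, for every bounded measurable $h$,
\[
\EE\bigl|\widehat V_{\cc,n}-V_\cc\bigr|\le C\osc(h)\,n^{-\frac{s}{2s+d_Y+d_Z}},
\]
where $C$ depends only on $s$, $d$, the wavelet family, $\|p\|_{\calC^s}$ and $\|q\|_{\calC^s}$.
\end{theorem}

If $h$ is $L_h$-Lipschitz in each argument, then $\osc(h)\le2\sqrt{d_Y}\,L_h$. Theorem~\ref{thm:rate} therefore contains \cite[Theorem 3.1]{lin26}, for every $s>0$.

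\subsection{Statistical Inference with Quadratic Objective}

Now let $h(y_0,y_1)=|y_0-y_1|^2$ and suppose that Assumption~\ref{a:bound} holds. Let $\varphi(\cdot,z)$ be a Brenier potential from $p^z$ to $q^z$, and let $\varphi^*(y,z)=\max_{x\in\calY}\{x\cdot y-\varphi(x,z)\}$. The corresponding Kantorovich potentials are
\[
\phi(y,z):=|y|^2-2\varphi(y,z),\qquad \psi(y,z):=|y|^2-2\varphi^*(y,z).
\]
Any function of $z$ can be moved from one of them to the other. We set
\[
\eta:=\phi-c,\qquad\kappa:=\psi+c,\qquad
c(z):=\frac12\Bigl(\int\phi(\cdot,z)\,p^z-\int\psi(\cdot,z)\,q^z\Bigr).
\]
This choice makes the two conditional means equal:
\begin{equation}\label{eq:balance}
\int\eta(\cdot,z)\,p^z=\int\kappa(\cdot,z)\,q^z=\tfrac12W_2^2(p^z,q^z).
\end{equation}
Because of \eqref{eq:balance}, the alignment contributes only a second-order term to the following expansion.

\begin{proposition}[Stability with quadratic objective]\label{prop:quad}
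Let Assumption~\ref{a:bound} hold and let $\varphi$ be jointly measurable. There is a constant $C=C(\gamma,d_Y)$ such that, for all densities $\hat p,\hat q\in L^2(\calX)$,
\[
\Bigl|CW_2^2(\hat p^\dagger,\hat q^\dagger)-\int\eta\,\hat p-\int\kappa\,\hat q\Bigr|
\le C\bigl(\|\hat p-p\|_2^2+\|\hat q-q\|_2^2\bigr).
\]
\end{proposition}

The estimates $\hat p,\hat q$ need not be bounded above or away from zero, so no exceptional event has to be removed. By Proposition~\ref{prop:est}(ii), the two integrals can then be replaced by sample means.

\begin{theorem}[Central limit theorem]\label{thm:clt}
Let Assumptions~\ref{a:bound} and~\ref{a:smooth} hold, and suppose that $\varphi\in\calC^{s+1}$ and $2s>d_Y+d_Z$. Then
\begin{equation}\label{eq:linear}
\EE\bigl|\widehat V_{\cc,n}-\Pn\eta-\Qn\kappa\bigr|\le Cn^{-\frac{2s}{2s+d_Y+d_Z}},
\end{equation}
and
\begin{equation}\label{eq:clt}
\sqrt n\,\bigl(\widehat V_{\cc,n}-V_\cc\bigr)\xrightarrow{d}\mathcal N(0,\sigma^2),
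\qquad\sigma^2=\var_P(\eta)+\var_Q(\kappa).
\end{equation}
\end{theorem}

\begin{remark}[Normalization]\label{rem:norm}
Theorem~\ref{thm:clt} is \cite[Theorem 3.2]{lin26} with its constants corrected. The statement printed there uses $|y|^2-\varphi$ and $|y|^2-\varphi^*$ as the Kantorovich potentials, has a factor $2$ in front of the variance, and has a stray square on the centering term. It cannot hold literally. If $P=Q$ is uniform, then $\varphi=\varphi^*=|y|^2/2$ and the printed variance is positive, whereas $\widehat V_{\cc,n}\ge0=V_\cc$ rules out a nondegenerate centered normal limit. Our potentials are the standard ones, as in \cite{manole}. The factor $2$ in the variance is correct if one scales by $\sqrt{2n}$, the root of the total sample size.
\end{remark}

Smoothness of $\varphi$ is used only to bound the bias of the two linear terms. Extra smoothness of the densities can do the same job.

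\begin{corollary}[No hypothesis on the potential]\label{cor:free}
Let Assumption~\ref{a:bound} hold and let $2s>d$. Suppose that $p,q\in\calC^{s+d/2}$ and that the wavelet family has regularity greater than $s+d/2$. Then \eqref{eq:clt} holds.
\end{corollary}

Thus, for densities in $\calC^t$ with $t>d$, one may choose $J_n$ using any $s\in(d/2,\,t-d/2]$.

\section{Discussion and Conclusion}\label{sec:disc}

Both theorems of \cite{lin26} follow from deterministic inequalities and from first and second moments of a projection estimator. Propositions~\ref{prop:tv} and~\ref{prop:quad} make no reference to wavelets, so they apply to other density estimators as well.

We do not claim that the rate $\delta_n$ or the condition $2s>d$ is optimal. Without covariates, negative Sobolev norms give better exponents \cite{nwb,manole}. An analysis that ends in $L^2$, as ours and that of \cite{lin26} both do, gives up this gain. It would be interesting to know how much of it can be kept in the outcome variable when covariates are present.

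\appendix

\section{Optimal Transport}\label{app:ot}

For a continuous function $u$ on $\calY$, let $u^*(y)=\max_{x\in\calY}\{x\cdot y-u(x)\}$. We call $(u,v)$ a \emph{conjugate pair} if $u=v^*$ and $v=u^*$ on $\calY$. These two formulas extend $u$ and $v$ to all of $\RR^{d_Y}$. The extensions are $1$-Lipschitz in each coordinate, since they are maxima of affine functions with slopes in $\calY$. They satisfy
\begin{equation}\label{eq:young}
u(x)+v(y)\ge x\cdot y\qquad\text{whenever $x\in\calY$ or $y\in\calY$.}
\end{equation}

For densities $f,g$ on $\calY$, let $W_2^2(f,g)$ be the minimum of $\int|x-y|^2\diff\pi$ over their couplings $\pi$. We use three standard facts.

\paragraph{Kantorovich duality \cite[Theorem 5.10]{v09}.}
With the maximum taken over conjugate pairs,
\begin{equation}\label{eq:dual}
W_2^2(f,g)=\max_{(u,v)}\Bigl\{\int(|x|^2-2u)f+\int(|y|^2-2v)g\Bigr\}.
\end{equation}

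\paragraph{Brenier's theorem \cite[Theorem 2.12]{v03}.}
If $f,g>0$ on $\calY$, there is a continuous convex function $\varphi$ on $\calY$, unique up to an additive constant, whose gradient pushes $f$ to $g$. It is called the Brenier potential. The pair $(\varphi,\varphi^*)$ is conjugate and attains the maximum in \eqref{eq:dual}, and $\varphi^*$ is the Brenier potential from $g$ to $f$. For almost every $x\in\calY$, we have $\nabla\varphi(x)\in\calY$ and $\varphi(x)+\varphi^*(\nabla\varphi(x))=x\cdot\nabla\varphi(x)$.

\paragraph{Disintegration.}
For any densities $p,q$ on $\calX$ with $p_Z=q_Z$,
\begin{equation}\label{eq:disint}
CW_2^2(p,q)=\int W_2^2(p^z,q^z)\,p_Z(z)\diff z .
\end{equation}
The inequality ``$\ge$'' follows by conditioning on $z$. The reverse holds because optimal couplings can be chosen measurably in $z$ \cite[Corollary 5.22]{v09}.

\section{Boundary-corrected Wavelet System}\label{app:wav}

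We use the same system as \cite{lin26}: the tensor-product basis of Cohen, Daubechies and Vial \cite{cdv}, with regularity greater than $s$. The following properties are standard \cite[Section 4.3]{gn}. The basis is orthonormal in $L^2(\calX)$, the span of its scaling functions contains the constants, and it has $O(2^{jd})$ elements at level $j$. For $t>0$ below the regularity, each wavelet $\xi$ at level $j$ satisfies $|\int w\,\xi|\le C\|w\|_{\calC^t}2^{-j(t+d/2)}$.

Let $K_n$ be the orthogonal projection onto the span of $B_n$. By Parseval's identity, $\|w-K_nw\|_2^2\le C\|w\|_{\calC^t}^2\sum_{j>J_n}2^{-2jt}$. Since $2^{J_n}\asymp n^{1/(2s+d)}$, we obtain
\begin{equation}\label{eq:wav}
K_n1=1,\qquad \#B_n\le Cn\delta_n^2,\qquad
\|w-K_nw\|_2\le C\|w\|_{\calC^t}\,n^{-t/(2s+d)} .
\end{equation}
Nothing else about wavelets is used, and $t=s$ everywhere except in Corollary~\ref{cor:free}.

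\section{Proofs}\label{app:proofs}

\subsection{Proof of Proposition~\ref{prop:tv}}

\begin{proof}
Let $p',q'$ be densities with $p'_Z=q'_Z$, and let $\pi\in\Pi_\cc(p,q)$. Define, $\pi$-almost everywhere,
\[
\theta(y_0,y_1,z):=\min\Bigl\{1,\ \frac{p'(y_0,z)}{p(y_0,z)},\ \frac{q'(y_1,z)}{q(y_1,z)}\Bigr\}.
\]
The $(y_0,z)$- and $(y_1,z)$-marginals of $\theta\pi$ are at most $p'$ and $q'$. The mass removed is
\[
m:=\int(1-\theta)\diff\pi\le\int(p-p')_++\int(q-q')_+
=\tfrac12\bigl(\|p'-p\|_1+\|q'-q\|_1\bigr).
\]
The parts of $p'$ and $q'$ not covered by $\theta\pi$ have the same $z$-marginal, namely $p'_Z$ minus the $z$-marginal of $\theta\pi$. Coupling them independently given $z$ yields a measure $\rho$ of mass $m$ with $\theta\pi+\rho\in\Pi_\cc(p',q')$. This coupling differs from $\pi$ by $\rho-(1-\theta)\pi$, a difference of two measures of mass $m$. Its cost therefore exceeds that of $\pi$ by at most $m\osc(h)$. Taking the infimum over $\pi$, and then exchanging the two pairs, gives
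\begin{equation}\label{eq:tv}
|CW_h(p',q')-CW_h(p,q)|\le\tfrac12\osc(h)\bigl(\|p'-p\|_1+\|q'-q\|_1\bigr).
\end{equation}

Now put $\varepsilon=\|\hat p-p\|_1+\|\hat q-q\|_1$. Since $p_Z=q_Z$,
\[
\|\hat p^\dagger-\hat p\|_1=\|\hat q^\dagger-\hat q\|_1=\tfrac12\|\hat p_Z-\hat q_Z\|_1\le\varepsilon/2 .
\]
Hence $\|\hat p^\dagger-p\|_1+\|\hat q^\dagger-q\|_1\le2\varepsilon$, and the claim follows from \eqref{eq:tv}.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:est}}\label{app:est}

\begin{proof}
We drop the index $n$ from $\tilde p_n$ and $\hat p_n$. By definition, $\int w\,\tilde p=\Pn(K_nw)$ for every $w\in L^2$. In particular $\int\tilde p=1$, so $\hat p=\tilde p_+/(1+m)$, where $m:=\int\tilde p_-$.

\textbf{Part (i).} Each $\Pn\xi$ has mean $\int\xi\,p$ and variance at most $\|p\|_\infty/n$. By orthonormality and \eqref{eq:wav},
\begin{equation}\label{eq:mise}
\EE\|\tilde p-p\|_2^2\le\|p\|_\infty\frac{\#B_n}{n}+\|p-K_np\|_2^2\le C\delta_n^2 .
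\end{equation}
Since $p\ge0$, both $|\tilde p_+-p|$ and $\tilde p_-$ are at most $|\tilde p-p|$. Thus $m\le\|\tilde p-p\|_2$, and
\[
\|\hat p-p\|_2=\frac{\|\tilde p_+-p-mp\|_2}{1+m}\le(1+\|p\|_2)\,\|\tilde p-p\|_2 .
\]
Together with \eqref{eq:mise}, this proves (i).

\textbf{Part (ii).} Where $\tilde p<0$, we have $(\tilde p-p)^2=(\tilde p_-+p)^2\ge4\tilde p_-/\gamma$. The effect of truncation is therefore of second order:
\begin{equation}\label{eq:clip}
\|\hat p-\tilde p\|_1\le2m\le\tfrac\gamma2\|\tilde p-p\|_2^2 .
\end{equation}
Next, $\Pn w-\int w\,\tilde p=\Pn(w-K_nw)$. By orthogonality, this variable has mean $\int(w-K_nw)(p-K_np)$. Its variance is at most $\gamma\|w-K_nw\|_2^2/n$. Combining this with \eqref{eq:mise} and \eqref{eq:clip} gives, for every bounded measurable $w$,
\begin{equation}\label{eq:functional}
\EE\Bigl|\int w\,\hat p-\Pn w\Bigr|
\le C\|w\|_\infty\delta_n^2+\|w-K_nw\|_2\Bigl(\|p-K_np\|_2+\sqrt{\gamma/n}\Bigr).
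\end{equation}
Part (ii) follows from \eqref{eq:wav} and $n^{-1/2}\le\delta_n$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:rate}}

\begin{proof}
Since $\calX$ has volume one, Proposition~\ref{prop:est}(i) gives $\EE\|\hat p_n-p\|_1\le(\EE\|\hat p_n-p\|_2^2)^{1/2}\le C\delta_n$. The same holds for $\hat q_n$. Now take expectations in Proposition~\ref{prop:tv}.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:quad}}

We first work without covariates. In the next two lemmas, $f,g\ge\alpha>0$ are densities on $\calY$, and $\varphi$ is the Brenier potential from $f$ to $g$. We write $\var$ for the variance under the uniform law on $\calY$, and $\var_i$ for the variance in the $i$th coordinate with the others held fixed. The Efron--Stein inequality \cite[Theorem 3.1]{blm} states that $\var(w)\le\sum_i\int\var_i(w)$ for $w\in L^2(\calY)$.

\begin{lemma}[The duality gap controls the variance]\label{lem:gap}
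Let $(u,v)$ be a conjugate pair, and let $\Gamma:=\int(u-\varphi)f+\int(v-\varphi^*)g$. Then $\var(u-\varphi)$ and $\var(v-\varphi^*)$ are both at most $d_Y\Gamma/\alpha$.
\end{lemma}

\begin{proof}
By symmetry it suffices to treat $w:=u-\varphi$. For almost every $x\in\calY$, define
\[
D(x):=u(x)+v(\nabla\varphi(x))-x\cdot\nabla\varphi(x)\ \ge0 .
\]
By Brenier's theorem, $D=w+(v-\varphi^*)\circ\nabla\varphi$ and $\int Df=\Gamma$. Hence $\int D\le\Gamma/\alpha$. Let $e_i$ be the $i$th coordinate vector. Applying \eqref{eq:young} to the points $x+\tau e_i$ and $\nabla\varphi(x)\in\calY$ gives
\[
D(x)\ge u(x)-u(x+\tau e_i)+\tau\,\partial_i\varphi(x)\qquad\text{for all }\tau\in\RR .
\]
Fix all coordinates but the $i$th, and regard $D,u,\varphi,w$ as functions of one variable. On almost every such line we may integrate the last inequality over any $[a,b]\subset[0,1]$, because $\varphi$ is Lipschitz. This gives
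\[
\int_0^1D\ \ge\ \int_0^\tau\bigl(u(a+t)-u(b+t)\bigr)\diff t+\tau\bigl(\varphi(b)-\varphi(a)\bigr)
\ \ge\ \tau\bigl(w(a)-w(b)\bigr)-\tau^2 .
\]
The second step holds for either sign of $\tau$, since the integrand differs from $u(a)-u(b)$ by at most $2|t|$. Choosing $\tau=(w(a)-w(b))/2$ shows that $(w(a)-w(b))^2\le4\int_0^1D$. A variance is at most a quarter of the squared oscillation, so $\var_i(w)\le\int_0^1D$ on almost every line. By the Efron--Stein inequality, $\var(w)\le d_Y\int D\le d_Y\Gamma/\alpha$.
\end{proof}

\begin{lemma}[Second-order bound]\label{lem:second}
For all densities $\hat f,\hat g\in L^2(\calY)$,
\[
0\le W_2^2(\hat f,\hat g)-\int(|x|^2-2\varphi)\hat f-\int(|y|^2-2\varphi^*)\hat g
\le\frac{d_Y}{2\alpha}\bigl(\|\hat f-f\|_2+\|\hat g-g\|_2\bigr)^2 .
\]
\end{lemma}

\begin{proof}
Call the middle expression $R$, and put $\varepsilon=\|\hat f-f\|_2+\|\hat g-g\|_2$. By \eqref{eq:dual}, $R\ge0$. Let $(u,v)$ attain the maximum in \eqref{eq:dual} for $(\hat f,\hat g)$, and define $\Gamma$ as in Lemma~\ref{lem:gap}. Then
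\[
\frac R2=\int(\varphi-u)\hat f+\int(\varphi^*-v)\hat g
=\int(\varphi-u)(\hat f-f)+\int(\varphi^*-v)(\hat g-g)-\Gamma .
\]
Both $\hat f-f$ and $\hat g-g$ integrate to zero, so we may center $\varphi-u$ and $\varphi^*-v$. The Cauchy--Schwarz inequality and Lemma~\ref{lem:gap} give
\[
\frac R2\le\varepsilon\sqrt{d_Y\Gamma/\alpha}-\Gamma\le\frac{d_Y\varepsilon^2}{4\alpha}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:quad}]
The functions $\eta(\cdot,z)$ and $\kappa(\cdot,z)$ are Lipschitz, with partial derivatives in $[-2,2]$. By \eqref{eq:balance}, their conditional means lie in $[0,d_Y/2]$. Hence $|\eta|,|\kappa|\le3d_Y$.

Fix $z$ and suppress it from $\eta$ and $\kappa$. Write $f,g,\hat f,\hat g$ for $p^z,q^z,\hat p^z,\hat q^z$, and put
\begin{gather*}
r=p_Z(z)=q_Z(z),\qquad a=\hat p_Z(z),\qquad b=\hat q_Z(z),\\
\varepsilon(z)=\|\hat p(\cdot,z)-p(\cdot,z)\|_2+\|\hat q(\cdot,z)-q(\cdot,z)\|_2 .
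\end{gather*}
Then $\gamma^{-1}\le r\le\gamma$, $\ \gamma^{-2}\le f,g\le\gamma^2$, and $|a-r|+|b-r|\le\varepsilon(z)$. By \eqref{eq:disint}, the quantity to be bounded is $|\int\Delta(z)\diff z|$, where
\[
\Delta(z):=\frac{a+b}2\,W_2^2(\hat f,\hat g)-a\int\eta\hat f-b\int\kappa\hat g .
\]
Since $\int\varepsilon(z)^2\diff z\le2(\|\hat p-p\|_2^2+\|\hat q-q\|_2^2)$, it suffices to show that $|\Delta|\le C\varepsilon^2$ for each $z$.

\textbf{Case $\varepsilon>1/(2\gamma)$.} Here $|\Delta|\le4d_Y(a+b)\le4d_Y(2\gamma+\varepsilon)\le C\varepsilon^2$.

\textbf{Case $\varepsilon\le1/(2\gamma)$.} Here $a,b\in[1/(2\gamma),2\gamma]$. The identity $a(\hat f-f)=\hat p(\cdot,z)-p(\cdot,z)+(r-a)f$, and its analogue for $\hat g$, give
\[
\|\hat f-f\|_2+\|\hat g-g\|_2\le2\gamma(1+\gamma^2)\,\varepsilon .
\]
By \eqref{eq:balance} we have $\int\eta f=\int\kappa g$, and so
\[
\Delta=\frac{a+b}2\Bigl[W_2^2(\hat f,\hat g)-\int\eta\hat f-\int\kappa\hat g\Bigr]
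+\frac{b-a}2\Bigl[\int\eta\,(\hat f-f)-\int\kappa\,(\hat g-g)\Bigr].
\]
The shift $c(z)$ cancels in the first bracket, which therefore lies in $[0,C\varepsilon^2]$ by Lemma~\ref{lem:second} with $\alpha=\gamma^{-2}$. The second bracket is at most $C\varepsilon$ in absolute value, and $|b-a|\le\varepsilon$. Thus $|\Delta|\le C\varepsilon^2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:clt}}

To apply Proposition~\ref{prop:est}(ii), we check that $\eta$ and $\kappa$ inherit smoothness from $\varphi$.

\begin{lemma}\label{lem:conj}
Under the hypotheses of Theorem~\ref{thm:clt}, $\eta,\kappa\in\calC^s$.
\end{lemma}

\begin{proof}
The class $\calC^s$ is preserved by products, by integration over $y$, and by division by $p_Z\ge\gamma^{-1}$. It therefore suffices to show that $\varphi^*\in\calC^s$. Note that $s>d/2\ge1$.

The $\calC^1$ map $T_z=\nabla_y\varphi(\cdot,z)$ pushes $p^z$ to $q^z$. Both laws have support $\calY$, so $T_z(\calY)=\calY$. For every closed ball $A\subset\calY$, the area formula gives
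\[
\gamma^{-2}\operatorname{vol}(A)\le\int_Ap^z\le\int_{T_z(A)}q^z\le\gamma^2\int_A\det\nabla_y^2\varphi(y,z)\diff y .
\]
By continuity, $\det\nabla_y^2\varphi\ge\gamma^{-4}$ on $\calX$. This Hessian is bounded and positive semidefinite, so its eigenvalues are at least some $\lambda>0$. Consequently $|T_z(y)-T_z(y')|\ge\lambda|y-y'|$.

It follows that $F(y,z):=(T_z(y),z)$ is a $\calC^s$ bijection of $\calX$ with $\det\nabla F\ge\gamma^{-4}$. Its inverse $G$ is Lipschitz, because $T_z(y)$ is also Lipschitz in $z$. Hence $G$ is differentiable on $\calX$, with $\nabla G=(\nabla F)^{-1}\circ G$. As $(\nabla F)^{-1}\in\calC^{s-1}$, this identity shows that $G\in\calC^1$, and that $G\in\calC^j$ implies $G\in\calC^{\min(j+1,s)}$ for integers $j\ge1$. Thus $G\in\calC^s$.

Write $G(y,z)=(S(y,z),z)$. The concave function $x\mapsto x\cdot y-\varphi(x,z)$ has zero gradient at $S(y,z)$, so $\varphi^*(y,z)=y\cdot S(y,z)-\varphi(G(y,z))$. This function belongs to $\calC^s$.
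\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:clt}]
Propositions~\ref{prop:quad} and~\ref{prop:est}(i) give
\begin{equation}\label{eq:remainder}
\EE\Bigl|\widehat V_{\cc,n}-\int\eta\,\hat p_n-\int\kappa\,\hat q_n\Bigr|\le C\delta_n^2 .
\end{equation}
By Lemma~\ref{lem:conj} and Proposition~\ref{prop:est}(ii), replacing the two integrals by $\Pn\eta$ and $\Qn\kappa$ costs another $C\delta_n^2$. This proves \eqref{eq:linear}.

Since $2s>d$, we have $\sqrt n\,\delta_n^2\to0$. By \eqref{eq:balance} and \eqref{eq:disint}, $V_\cc=\int\eta\,p+\int\kappa\,q$. Therefore
\[
\sqrt n\,(\widehat V_{\cc,n}-V_\cc)
=\sqrt n\Bigl(\Pn\eta-\int\eta\,p\Bigr)+\sqrt n\Bigl(\Qn\kappa-\int\kappa\,q\Bigr)+o_p(1).
\]
The two leading terms are independent normalized sums of bounded, centered i.i.d.\ variables. The classical central limit theorem and Slutsky's lemma give \eqref{eq:clt}.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:free}}

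\begin{proof}
Normalize the potentials by $\varphi(0,z)=0$, which does not change $\eta$ or $\kappa$. We first check measurability. Let $z_m\to z$. The functions $\varphi(\cdot,z_m)$ are uniformly Lipschitz, and hence relatively compact in the uniform norm. The conditional densities converge uniformly, so any limit point $u$ gives a maximizer $(u,u^*)$ in \eqref{eq:dual} for $(p^z,q^z)$. Lemma~\ref{lem:gap} with $\Gamma=0$, together with $u(0)=0$, shows that $u=\varphi(\cdot,z)$. Thus $\varphi$ is continuous, and \eqref{eq:remainder} holds.

By \eqref{eq:wav} with $t=s+d/2$, both $\|p-K_np\|_2$ and $\|q-K_nq\|_2$ are $O(n^{-1/2})$. Moreover $\|w-K_nw\|_2\to0$ for every $w\in L^2$. The right side of \eqref{eq:functional} is therefore $o(n^{-1/2})$ for $w=\eta$, and so is its analogue for $q$ and $w=\kappa$. The rest is the last paragraph of the proof of Theorem~\ref{thm:clt}.
\end{proof}

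\end{document}
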